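# CONVEX BOUNDARY CONTROL PROBLEMS WITHOUT ADMISSIBILITY OF THE CONTROL OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbu's maximum principle for convex problems of Bolza is extended to all linear boundary control systems in separable reflexive Banach spaces, with no smoothing or admissibility hypothesis. The conditions are necessary and sufficient, and they involve time averages of the adjoint trace. We assume a Slater condition and an endpoint qualification. We also assume that the running cost is the sum of a finite part with natural growth and a part that is regular in time; for control constraints this means Lipschitz dependence. Hölder dependence of order $s$ is enough when all Hölder controls of order $s$ give continuous states, and this order cannot be lowered. For data that are only measurable in time and satisfy a local boundedness condition, we obtain necessary conditions with an integrable adjoint trace whenever bounded controls give continuous states. This hypothesis is also best possible.

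## 1. INTRODUCTION

In [1] Barbu studied the minimization of a convex functional

$$\int_0^T L(t,y,u)\,dt+\ell(y(0),y(T)),\qquad u\in L^r(0,T;U),\quad 1<r<\infty,$$

along the trajectories of a boundary control system, formally $y'=Ay+\mathcal Bu+f$. His Theorem 1 characterizes optimal pairs by an adjoint equation $p'=-A^*p+q$, a transversality condition, and the inclusion

$$(q(t),\mathcal B^*p(t))\in\partial L(t,y(t),u(t))\quad\text{a.e.}\tag{1.1}$$

It rests on a smoothing estimate $\|e^{tA}\mathcal B\|\le\gamma(t)$, where $\gamma$ is integrable to a power larger than $r'=r/(r-1)$. This is a hypothesis of parabolic type, and in the Dirichlet example of [1] it leads to $r>8$.

The later results on nonquadratic costs that we know work in a space where the controls act continuously on the state. In the linear case this means that $\mathcal B$ is admissible in the sense of Weiss [18]. This applies to [2, Chapter 4] and to the state constrained principles of Casas [4] and Mordukhovich and Raymond [12]. Faggian [7] allows a general $\mathcal B$ by passing to the extrapolation space, to which the state cost must then extend. Non-admissible operators have been treated for quadratic costs: see Lasiecka and Triggiani [10], and, for general system nodes, Reis and Schaller [14] and Hastir and Reis [9].

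Without admissibility, a control need not produce a trajectory in the state space, and $\mathcal B^*p$ is a priori only a distribution. We prove three results, all in separable reflexive spaces.

* Theorem 1 is a necessary and sufficient maximum principle for **every** boundary control system. The cost may be nonsmooth and may contain control, state, mixed and endpoint constraints. We need a Slater condition, an endpoint qualification weaker than that of [1], and some regularity in time of the extended-valued part of $L$.
* Theorem 2 needs no regularity in time. Under a local form of condition (c) of [1], it gives (1.1) for every $r$ as soon as bounded controls produce continuous states. In separable spaces it contains Theorem 1 of [1].
* Theorem 3 shows that the order of time regularity in Theorem 1 is sharp. It also shows that without admissibility the statement of [1] is false, as regards both necessity and sufficiency.

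The perturbation method and the use of measures as multipliers come from Rockafellar [16], [17]. Defining a trace through time averages is Weiss's idea of the Lebesgue extension [19]. The use of a sign to control an otherwise undefined product is in the spirit of Brezis and Browder [3]. The balance between mollification and Hölder continuity of the data recalls Zhikov's work on the Lavrentiev phenomenon [20]. The case $m=\infty$ of Lemma 5 is due to Preußler and Schwenninger [13].

We use the following notation and standard facts.

1° $E$ and $U$ are real separable reflexive Banach spaces, with norms $|\cdot|$, $\|\cdot\|$ and dual pairings $(\cdot,\cdot)$, $\langle\cdot,\cdot\rangle$. We write $L^m(X)=L^m(0,T;X)$. The spaces $C(X)$ and $C_w(X)$ of continuous and weakly continuous functions on $[0,T]$ carry the supremum norm.

2° For $0<s\le1$, $\mathrm{Lip}_s$ is the space of $U$-valued Hölder functions of order $s$ on $[0,T]$, with seminorm $[\cdot]_s$.

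3° $\mathcal M(E^*)=C(E)^*$ is the space of measures $dq=\hat q\,d|q|$ of finite variation on $[0,T]$. The density of the absolutely continuous part of $q$ is $q_a$. The same notation is used for $U^*$.

4° For small $\varepsilon>0$ put $J_\varepsilon=[\varepsilon,T-\varepsilon]$ and $\psi_\varepsilon^t(\tau)=\varepsilon^{-1}(1-|\tau-t|/\varepsilon)^+$. For a function or measure $q$ and $t\in J_\varepsilon$, put $q_\varepsilon(t)=\int\psi^t_\varepsilon\,dq$. Then $q_\varepsilon(t)\to q_a(t)$ a.e.

5° (Robinson–Ursescu theorem [15].) Let $F$ be convex and lower semicontinuous on a product $Y\times Z$ of Banach spaces. Let $z_0$ be an algebraic interior point of the projection of $\operatorname{dom}F$ on $Z$. Then there is $K$ such that every $z$ near $z_0$ admits $y$ with $\|y\|\le K$ and $F(y,z)\le K$.

6° (Measurable selection [5].) A Lebesgue$\otimes$Borel subset of $[0,T]\times X$, with $X$ a separable Banach space, has a measurable projection on $[0,T]$ and a measurable selection over that projection.

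## 2. BOUNDARY CONTROL SYSTEMS

Let $A$ generate a strongly continuous semigroup $S$ on $E$. Let $\Pi=A-\chi_0I$ be invertible, let $\Lambda\in L(U,E)$, and let $f\in L^1(E)$. As explained in [1, §2], every boundary-distributed system in the sense of Fattorini [8], that is, under Assumptions I–III of [1], takes the form

$$w'=Aw+\Lambda u+\Pi^{-1}f,\qquad y=\Pi w.\tag{2.1}$$

We assume nothing more. Put $\mathcal B^*=\Lambda^*\Pi^*\in L(D(A^*),U^*)$.

Write $(S*\phi)(t)=\int_0^tS(t-\tau)\phi(\tau)d\tau$ and $Wu=S*\Lambda u$. If $Wu(t)\in D(A)$ for all $t$, put $\Phi u=\Pi Wu$. Fix $1<r<\infty$, and let $\mathcal Y$ be either $C(E)$, as in [1], or $C_w(E)$. All our results hold for both choices. Since $\Pi$ is closed,

$$\mathcal U=\{u\in L^r(U):\ \Phi u\in\mathcal Y\}$$

is a Banach space with norm $\|u\|_r+\|\Phi u\|_\infty$. A *process* is a pair $(y,u)\in\mathcal Y\times\mathcal U$ with

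$$y=S(\cdot)y(0)+\Phi u+S*f .$$

For $Z=L^m(U)$ or $Z=\mathrm{Lip}_s$, the system is *$Z$-admissible* if $\Phi u\in C(E)$ for all $u\in Z$. In that case $\Phi:Z\to C(E)$ is bounded, by the closed graph theorem.

**LEMMA 1.** (i) *If $u\in\mathcal U$ and $\theta\in W^{1,1}(0,T)$, then $\theta u\in\mathcal U$ and*

$$\Phi(\theta u)=\theta\,\Phi u-S*(\theta'\Phi u).\tag{2.2}$$

*In particular, $\|\Phi(\theta u)\|_\infty\le C(\|\theta\|_\infty+\|\theta'\|_1)\|\Phi u\|_\infty$.*

(ii) *Every system (2.1) is $\mathrm{Lip}_1$-admissible.*

*Proof.* Fubini's theorem gives $W(\theta u)=\theta Wu-S*(\theta'Wu)$. Applying the closed operator $\Pi$ proves (i). A Lipschitz function $u$ with values in a reflexive space has a bounded derivative. Integration by parts then shows that $Wu(t)\in D(A)$ and

$$AWu(t)=S(t)\Lambda u(0)-\Lambda u(t)+(S*\Lambda u')(t),$$

which proves (ii). ∎

With $p_T\in E^*$ and $q\in\mathcal M(E^*)$ we associate the *dual arc*

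$$p(t)=S^*(T-t)p_T-\int_{[t,T]}S^*(\tau-t)\,dq(\tau).\tag{2.3}$$

Since $S^*$ is strongly continuous, $p$ is bounded and has one-sided limits in norm. Moreover $p(T-)=p_T-q\{T\}$. By Fubini's theorem,

$$\int_0^T(p,\phi)\,dt=(p_T,(S*\phi)(T))-\int(dq,S*\phi),\qquad\phi\in L^1(E).\tag{2.4}$$

As a substitute for $\int\langle\mathcal B^*p,u\rangle dt$ we therefore define

$$[p,u]=(p_T,\Phi u(T))-\int(dq,\Phi u),\qquad u\in\mathcal U .$$

Put $\chi_\varepsilon=\int_{J_\varepsilon}\psi_\varepsilon^t\,dt$. Then $0\le\chi_\varepsilon\le1$, $\|\chi_\varepsilon'\|_1\le2$, and $\chi_\varepsilon\to1_{]0,T[}$ pointwise. For $z\in C_w(E)$, Fubini's theorem and dominated convergence give

$$\lim_{\varepsilon\to0}\int_{J_\varepsilon}(q_\varepsilon,z)\,dt=\lim_{\varepsilon\to0}\int\chi_\varepsilon\,(dq,z)=\int_{]0,T[}(dq,z).\tag{2.5}$$

**LEMMA 2.** (i) *If $u_n\in\mathcal U$, $u_n\to0$ in $L^1(U)$ and $\sup_n\|\Phi u_n\|_\infty<\infty$, then $[p,u_n]\to0$.*

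(ii) *We have $p_\varepsilon\in C(J_\varepsilon;D(A^*))$ and $\langle\mathcal B^*p_\varepsilon(t),v\rangle=[p,\psi^t_\varepsilon v]$ for $v\in U$.*

(iii) *For $u\in\mathcal U$, the function $t\mapsto[p,\psi_\varepsilon^tu]$ is continuous, and*

$$\lim_{\varepsilon\to0}\int_{J_\varepsilon}[p,\psi_\varepsilon^tu]\,dt=\lim_{\varepsilon\to0}\int_{J_\varepsilon}\langle\mathcal B^*p_\varepsilon,u\rangle\,dt=[p,u].$$

*Proof.* (i) For $\varphi$ in the dense set $D(A^*)$ we have $(\varphi,\Phi u_n(t))=(\Pi^*\varphi,Wu_n(t))\to0$. Hence $\Phi u_n(t)\to0$ weakly for every $t$, and dominated convergence applies.

(ii) Let $\theta=\psi_\varepsilon^t$ and $\xi\in D(A)$. In (2.4) take $\phi=\theta'\xi-\theta A\xi$, so that $S*\phi=\theta\xi$. Since $p_\varepsilon$ is of class $C^1$ with $p_\varepsilon'(t)=-\int\theta'p$, we get $p_\varepsilon(t)\in D(A^*)$ and

$$p_\varepsilon'=-A^*p_\varepsilon+q_\varepsilon.\tag{2.6}$$

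Let $R_n=n^2(n-A)^{-2}$, which tends strongly to the identity. For $u\in\mathcal U$ we have $R_n\Phi u=S*(\Pi R_n\Lambda u)$. By (2.4) and dominated convergence,

$$[p,u]=\lim_n\int_0^T(p,\Pi R_n\Lambda u)\,dt .$$

For $u=\theta v$ this limit is $\lim_n(\Pi^*p_\varepsilon(t),R_n\Lambda v)=\langle\mathcal B^*p_\varepsilon(t),v\rangle$.

(iii) By Lemma 1, $\theta\mapsto[p,\theta u]$ is a bounded functional on $W^{1,1}$, and $t\mapsto\psi_\varepsilon^t$ is continuous in $W^{1,1}$. So the first integrand is continuous, and its integral is $[p,\chi_\varepsilon u]$. This tends to $[p,u]$ by (i) and Lemma 1.

Let $z=\Phi u$. The function $z_n=R_nz$ is a strong solution of $z_n'=Az_n+\Pi R_n\Lambda u$. Differentiate $(p_\varepsilon,z_n)$, use (2.6), integrate, and let $n\to\infty$. This gives

$$\int_{J_\varepsilon}\langle\mathcal B^*p_\varepsilon,u\rangle dt=(p_\varepsilon,z)\Big|_\varepsilon^{T-\varepsilon}-\int_{J_\varepsilon}(q_\varepsilon,z)\,dt .$$

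Now $p_\varepsilon(\varepsilon)\to p(0+)$ and $p_\varepsilon(T-\varepsilon)\to p_T-q\{T\}$ in norm, while $z$ is weakly continuous and $z(0)=0$. By (2.5) the right side tends to $[p,u]$. ∎

For $b\in\mathcal M(U^*)$, and in particular for $b\in L^1(U^*)$, we write $\mathcal B^*p=b$ if $[p,u]=\int\langle db,u\rangle$ for all $u\in\mathrm{Lip}_1$. In that case $\mathcal B^*p_\varepsilon=b_\varepsilon$. Under the smoothing estimate of [1], Fubini's theorem identifies $b$ with the function denoted there by $\Lambda^*\Pi^*p$.

## 3. EXAMPLES

**Heat equation with Dirichlet control.** Let $\Omega$ be a smooth bounded domain with boundary $\Gamma$, and take $E=L^2(\Omega)$, $U=L^2(\Gamma)$. The estimate $\|\Pi S(t)\Lambda\|\le Ct^{-7/8}$ of [1, (3.14)] shows that this system is $L^\infty$-admissible. It is not $L^2$-admissible [10].

**Wave equation with Neumann control.** Consider

$$z_{tt}=\Delta z-z\ \text{ in }\Omega,\qquad \partial z/\partial n=u\ \text{ on }\Gamma,\tag{3.1}$$

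with $y=(z,z_t)\in E=H^1(\Omega)\times L^2(\Omega)$ and $U=L^2(\Gamma)$. Here $S$ is unitary, $\Pi=A$ and $\Lambda v=-(Nv,0)$, where $N$ is the Neumann map of $I-\Delta$. In dimension at least two, $L^2$ controls do not in general produce states of finite energy [11].

**A family of transport equations.** Fix $0<s\le1$. Regard $E=\ell^2(L^2(0,1;\mathbb C))$ and $U=\ell^2(\mathbb C)$ as real Hilbert spaces, and consider

$$\partial_ty_n+2^n\partial_xy_n=0,\qquad y_n(t,0)+y_n(t,1)=c_nu_n(t),\qquad c_n=n^{-1}2^{n(s-1)},\quad n\ge1.\tag{3.2}$$

This is a boundary control system. The operator $A=\Pi$ is skew-adjoint and invertible, and $\Lambda v=-(c_nv_n/2)_n$. For zero initial state, with $u$ extended by zero to $t<0$,

$$y_n(t,x)=c_n\sum_{j\ge0}(-1)^ju_n\big(t-(x+j)2^{-n}\big).$$

There are at most $2^nT+1$ nonzero terms. Grouping them in pairs gives $|y_n(t,x)|\le Cn^{-1}(\|u\|_\infty+[u]_s)$. Each $y_n$ is continuous in $t$ with values in $L^2(0,1)$. Hence (3.2) is $\mathrm{Lip}_s$-admissible.

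The moments $M_n(y)=\int_0^1e^{i\pi x}y_n(x)dx$ define a bounded operator $M:E\to U$. Along every process they satisfy

$$\frac d{dt}M_n(y)=i\pi2^nM_n(y)+n^{-1}2^{ns}u_n.\tag{3.3}$$

## 4. INTEGRAL CONVEX COST CRITERIA

Put $I(y,u)=\int_0^TL(t,y(t),u(t))dt$, and consider the problem

$$\text{minimize}\quad I(y,u)+\ell(y(0),y(T))\quad\text{over all processes }(y,u).\tag{P}$$

A *convex normal integrand* is a Lebesgue$\otimes$Borel measurable function on $[0,T]\times E\times U$ which, for each $t$, is proper, convex and lower semicontinuous. Let $C_L$ be the set of pairs $(y(0),y(T))$ arising from processes with $I(y,u)<\infty$. Our standing hypotheses are the following.

**(A)** The function $\ell$ is proper, convex and lower semicontinuous. The function $L$ is a convex normal integrand, and $L(t,x,v)\ge-\alpha_0(t)(1+|x|)-c\|v\|^r$ with $\alpha_0\in L^1(0,T)$.

**(B)** For every $\xi\in E$ there is $\lambda>0$ with $(0,\lambda\xi)\in\operatorname{dom}\ell-C_L$.

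Each of the two alternatives in condition (B) of [1] implies our (B). Theorem 1 uses two more hypotheses.

**(S)** There are a process $(\bar y,\bar u)$ with $\ell(\bar y(0),\cdot)\not\equiv+\infty$, a number $\rho>0$ and $\alpha\in L^1(0,T)$ such that, for a.e. $t$,

$$L(t,\bar y(t)+k,\bar u(t))\le\alpha(t)\quad\text{for all }|k|\le\rho .$$

**(H$_s$)** $L=g+h$, where $g$ and $h$ are convex normal integrands with the following properties.

* The function $g$ is finite. For each $R$ there are $\alpha_R\in L^1(0,T)$ and $c_R$ with $|g(t,x,v)|\le\alpha_R(t)+c_R\|v\|^r$ for $|x|\le R$.
* There are $\kappa>0$ and a finite nondecreasing $\omega\ge0$ with $\omega(0+)=0$ such that the following holds. For each $t\in[0,T]$ and $(x,v)\in\operatorname{dom}h(t)$ there is a curve $(\tilde x,\tilde v)\in C(E)\times\mathrm{Lip}_s$, equal to $(x,v)$ at time $t$, such that for all $\tau$

$$[\tilde v]_s\le\kappa,\qquad|\tilde x(\tau)-x|\le\omega(|\tau-t|),\qquad h(\tau,\tilde x(\tau),\tilde v(\tau))\le h(t,x,v)+\omega(|\tau-t|).\tag{4.1}$$

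No regularity in $t$ is asked of $g$. Every $h$ independent of $t$ satisfies (4.1), with constant curves. So does the indicator of a constraint $a_1(t)\le v\le a_2(t)$ in $L^2(\Gamma)$ with $a_i\in\mathrm{Lip}_s$: take $\tilde v=\max(a_1,\min(v,a_2))$.

Let $X(t)$ be the closure of the projection of $\operatorname{dom}L(t)$ on $E$. For a given process $(y_0,u_0)$, put $L_0(t)=L(t,y_0(t),u_0(t))$.

**THEOREM 1.** *Let $0<s\le1$, and let the system (2.1) be $\mathrm{Lip}_s$-admissible, which is no restriction if $s=1$. Assume* (A), (B), (S) *and* (H$_s$). *A process $(y_0,u_0)$ of finite cost is optimal in* (P) *if and only if there are $p_T\in E^*$ and $q\in\mathcal M(E^*)$ whose dual arc $p$ satisfies*

$$(p(0),-p_T)\in\partial\ell(y_0(0),y_0(T)),\tag{4.2}$$

$$(q\{t\},x-y_0(t))\le0\quad\text{for }x\in X(t),\ t\in\{0,T\},\tag{4.3}$$

*and the following maximum condition. There are nonnegative functions $\delta_\varepsilon,\eta_\varepsilon$ with $\|\delta_\varepsilon\|_{L^1(J_\varepsilon)}+\|\eta_\varepsilon\|_{L^{r'}(J_\varepsilon)}\to0$ such that, for a.e. $t\in J_\varepsilon$ and all $(x,v)\in E\times U$,*

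$$\begin{aligned}&(q_\varepsilon(t),x-y_0(t))+\langle\mathcal B^*p_\varepsilon(t),v-u_0(t)\rangle\\&\qquad\le L(t,x,v)-L_0(t)+\delta_\varepsilon(t)\big(1+|x-y_0(t)|\big)+\eta_\varepsilon(t)\|v-u_0(t)\|.\end{aligned}\tag{4.4}$$

*Any such multipliers have the following properties.*

(a) *At almost every $t$ at which $\mathcal B^*p_\varepsilon(t)$ has a weak limit,*

$$\big(q_a(t),\ \lim_{\varepsilon\to0}\mathcal B^*p_\varepsilon(t)\big)\in\partial L(t,y_0(t),u_0(t)).\tag{4.5}$$

(b) *If the projection of $\operatorname{dom}L(t)$ on $U$ has nonempty interior for every $t$, then $\mathcal B^*p\in\mathcal M(U^*)$. The limit in (4.5) then exists in norm, and (4.5) holds, for a.e. $t$.*

(c) *If* (S) *holds with $(\bar y,\bar u)=(y_0,u_0)$, then $q\in L^1(E^*)$ and $p\in C(E^*)$.*

The multipliers do not depend on $\varepsilon$. The averages serve to give a meaning to the trace and to the singular parts.

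*Remark 1.* Suppose $L$ is independent of $t$ and $L(\cdot,\bar v)$ is finite for one $\bar v\in U$. Then (H$_1$) holds, and (S) holds with $\bar u\equiv\bar v$, because $L(\cdot,\bar v)$ is continuous and $\bar y$ has compact range. For such costs Theorem 1 applies to every boundary control system under (A) and (B) alone.

For data that are only measurable in $t$ we use a condition on the process $(y_0,u_0)$.

**(C$_m$)** There are $\rho>0$, $\alpha\in L^1(0,T)$ and $\beta\in L^m(0,T)$ such that, for a.e. $t$ and every $|k|\le\rho$, some $v$ with $\|v\|\le\beta(t)$ satisfies $L(t,y_0(t)+k,u_0(t)+v)\le\alpha(t)$.

**THEOREM 2.** (i) *Let $r\le m\le\infty$, and let (2.1) be $L^m$-admissible. Assume* (A) *and* (B), *and let $(y_0,u_0)$ be a process of finite cost satisfying* (C$_m$). *If it is optimal, there are $p_T\in E^*$ and $q\in L^1(E^*)$ such that $\mathcal B^*p\in L^{m'}(U^*)$, (4.2) holds, and*

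$$(q(t),\mathcal B^*p(t))\in\partial L(t,y_0(t),u_0(t))\quad\text{a.e.}\tag{4.6}$$

*Conversely, these conditions imply optimality if $\mathcal B^*p\in L^{r'}_{\rm loc}(]0,T[;U^*)$, which is automatic for $m=r$.*

(ii) *Suppose a system is such that every optimal process of every problem satisfying* (A), (B), (C$_\infty$) *has multipliers with $q\in L^1(E^*)$, $\mathcal B^*p\in L^1(U^*)$, (4.2) and (4.6). Then the system is $L^\infty$-admissible.*

*Remark 2.* In separable spaces, Theorem 1 of [1] follows from the case $m=r$, $\mathcal Y=C(E)$. The smoothing estimate gives $L^r$-admissibility, and conditions (a), (b) of [1] give (A). Condition (c) of [1] gives (C$_r$) by a finite covering of the compact set $y_0([0,T])$.

**THEOREM 3.** *Each of the following occurs for a boundary control system in Hilbert spaces.*

(i) *For any given $s\in\,]0,1]$, the system is $\mathrm{Lip}_s$-admissible, the data satisfy* (A), (B), (S) *and* (H$_{s'}$) *for every $s'<s$, and an optimal process has no multipliers satisfying (4.2)–(4.4).*

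(ii) *The cost $L$ is independent of $t$, conditions* (A) *and* (B) *of* [1] *hold, and an optimal process has no multipliers satisfying (4.2)–(4.4).*

(iii) *The hypotheses of Theorem 1(b) hold, $\mathcal B^*p$ has a nonzero singular part at an optimal process, and a non-optimal process satisfies (4.2), (4.3) and, for a.e. $t$, (4.5).*

We give two illustrations. In the Dirichlet problem [1, (4.14)], condition (C$_\infty$) holds with $\beta=0$. The function $q$ in (4.6) is bounded, so the smoothing estimate makes $\mathcal B^*p$ locally bounded on $[0,T[$. Hence (4.2) and (4.6) are necessary and sufficient for every $r>1$, rather than for $r>8$.

For the wave equation (3.1), with $r=2$, consider minimizing

$$\int_0^T\|u(t)\|dt+\ell_1(y(T))\quad\text{subject to}\quad y(0)=y^0,\quad|y(t)|\le R,\quad\|u(t)\|\le a(t).$$

Here $\ell_1$ is convex and continuous on the energy space, $|y^0|<R$, and $a>0$ is Lipschitz. For $\mathcal Y=C_w(E)$ an optimal process exists by weak compactness. Condition (S) holds with $\bar u=0$, and (4.1) holds with $\tilde v(\tau)=a(\tau)v/a(t)$. By Theorem 1(b), the adjoint trace is an $L^2(\Gamma)$-valued measure $b$. For a.e. $t$,

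$$u_0(t)=0\ \text{ if }\|b_a(t)\|<1,\qquad u_0(t)=a(t)\,b_a(t)/\|b_a(t)\|\ \text{ if }\|b_a(t)\|>1 .$$

## 5. PROOF OF THEOREM 1

We first observe that

$$x\in C_w(E),\quad x(\tau)\in X(\tau)\text{ a.e.}\quad\Longrightarrow\quad x(t)\in X(t)\text{ for every }t.\tag{5.1}$$

Indeed, (4.1) gives $\operatorname{dist}(x(\tau),X(t))\le\omega(|\tau-t|)$ for a.e. $\tau$, and the distance to a convex set is weakly lower semicontinuous.

**Sufficiency.** Let $(y,u)$ be a process with $I(y,u)<\infty$, and put $z=y-y_0$. Insert $(y(t),u(t))$ in (4.4), integrate, and let $\varepsilon\to0$. By (2.5) and Lemma 2(iii),

$$I(y,u)-I(y_0,u_0)\ge\int_{]0,T[}(dq,z)+[p,u-u_0].$$

By (4.3) and (5.1), the inequality persists with $[0,T]$ in place of $]0,T[$. Since $z=S(\cdot)z(0)+\Phi(u-u_0)$, it then reads

$$I(y,u)-I(y_0,u_0)\ge(p_T,z(T))-(p(0),z(0)).\tag{5.2}$$

Adding the subgradient inequality (4.2) proves optimality.

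**Necessity.** We begin with two lemmas, which will also serve for Theorem 2.

**LEMMA 3.** *Assume* (A) *and* (B), *and let $(y_0,u_0)$ be optimal with finite cost. Suppose also:*

(Q) *For every $z$ in a neighbourhood of $0$ in $L^\infty(E)$ there is a process $(y,u)$ with $\ell(y(0),\cdot)\not\equiv+\infty$ and $I(y+z,u)<\infty$.*

*Then there are $Q\in L^\infty(E)^*$ and $p_T\in E^*$ such that (4.2) holds with $q=Q|_{C(E)}$, and*

$$I(y_0+\Phi d+z,u_0+d)-I(y_0,u_0)\ge Q(z)+(p_T,\Phi d(T))\tag{5.3}$$

*for all $z\in L^\infty(E)$ and $d\in\mathcal U$.*

*Proof.* For $(\xi,d)\in E\times\mathcal U$ and $(z,a)\in L^\infty(E)\times E$, put $y=y_0+S(\cdot)\xi+\Phi d$ and

$$F(\xi,d;z,a)=I(y+z,u_0+d)+\ell(y(0),y(T)+a),\qquad V(z,a)=\inf_{\xi,d}F .$$

The function $F$ is convex. It is lower semicontinuous by (A) and Fatou's lemma. By optimality, $V(0,0)=F(0,0;0,0)$ is finite.

The convex cone generated by $\{V<\infty\}$ contains $\{0\}\times E$ by (B), and it projects onto $L^\infty(E)$ by (Q). It is therefore the whole space. By 5°, $V$ is bounded above near the origin, so it is continuous there and has a subgradient $(Q,-p_T)$. Thus

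$$F(\xi,d;z,a)\ge V(0,0)+Q(z)-(p_T,a).$$

The choice $\xi=0$, $a=-\Phi d(T)$ gives (5.3). The choice $d=0$, $z=-S(\cdot)\xi$, $a=\xi'-S(T)\xi$ gives

$$\ell(y_0(0)+\xi,y_0(T)+\xi')-\ell(y_0(0),y_0(T))\ge(p(0),\xi)-(p_T,\xi'),$$

which is (4.2). ∎

**LEMMA 4.** (i) *Let $Y=E$ or $U$, and let $Q\in L^\infty(Y)^*$. If $\sup_{\|k\|_\infty\le1}Q(1_Nk)\to0$ as the measure $|N|\to0$, then $Q$ is represented by an element of $L^1(Y^*)$.*

(ii) *Let $\phi$ be a convex normal integrand, bounded below as in* (A), *with $\phi(\cdot,y_0,u_0)$ integrable. Let $q\in L^1(E^*)$ and $b\in L^1(U^*)$ satisfy*

$$\int_0^T\big(\phi(t,y_0+k,u_0+d)-\phi(t,y_0,u_0)-(q,k)-\langle b,d\rangle\big)dt\ge0$$

*for all bounded measurable $k,d$. Then $(q(t),b(t))\in\partial\phi(t,y_0(t),u_0(t))$ a.e.*

*Proof.* (i) The set function $N\mapsto Q(1_N\,\cdot)\in Y^*$ has finite variation and is absolutely continuous. It has a density, by the Radon–Nikodym property of reflexive spaces [6]. This density represents $Q$ on simple functions. By Egorov's theorem and the hypothesis, it represents $Q$ on $L^\infty(Y)$.

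(ii) Consider the set of $(t,k,d)$ with $|k|,\|d\|\le1$ at which the integrand is negative. By convexity, its projection is the set of times at which the inclusion fails. Unless this projection is null, a measurable selection, extended by zero, contradicts the hypothesis. ∎

Now let $(y_0,u_0)$ be optimal. Condition (S) implies (Q), so Lemma 3 supplies $p_T$ and $q$ satisfying (4.2).

*Step 1: removal of $g$.* Let $\mathcal D$ be the space of pairs $(k,d)$ with $d\in\mathcal U$ and $k-\Phi d\in C(E)$. Taking $z=k-\Phi d$ in (5.3) gives

$$I(y_0+k,u_0+d)-I(y_0,u_0)\ge\int(dq,k)+[p,d],\qquad(k,d)\in\mathcal D .$$

So the origin minimizes $F_1+F_2$ on $L^\infty(E)\times L^r(U)$, where

$$F_1=\int_0^T g(t,y_0+k,u_0+d)\,dt,\qquad F_2=\int_0^T h(t,y_0+k,u_0+d)\,dt-\int(dq,k)-[p,d],$$

and $F_2=+\infty$ off $\mathcal D$. Both functions are convex, and $F_1$ is continuous because it is bounded on bounded sets. By the Moreau–Rockafellar sum rule, there is $(q_1,b_1)\in\partial F_1(0)$ with $-(q_1,b_1)\in\partial F_2(0)$. Here $b_1\in L^{r'}(U^*)$.

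For $\|k\|_\infty\le1$ and $R=\|y_0\|_\infty+1$ we have $q_1(1_Nk)\le2\int_N(\alpha_R+c_R\|u_0\|^r)dt$. Lemma 4 gives $q_1\in L^1(E^*)$ and

$$(q_1(t),b_1(t))\in\partial g(t,y_0(t),u_0(t))\quad\text{a.e.}\tag{5.4}$$

Put

$$\mu=q-q_1dt,\qquad G(d)=[p,d]-\int_0^T\langle b_1,d\rangle dt,\qquad h_0=h(\cdot,y_0,u_0)\in L^1(0,T).$$

Let $(\tilde x,\tilde v)$ be a curve as in (4.1), and let $\theta:[0,T]\to[0,1]$ be Lipschitz. The functions $\Phi\tilde v$ and $y_0-\Phi u_0$ are strongly continuous. So (2.2) shows that $\theta\,(\tilde x-y_0,\tilde v-u_0)\in\mathcal D$. The subgradient inequality for $F_2$ and the convexity of $h$ now give

$$\int\theta\,(d\mu,\tilde x-y_0)+G(\theta(\tilde v-u_0))\le\int_0^T\theta\,\big(h(\tau,\tilde x,\tilde v)-h_0\big)d\tau.\tag{5.5}$$

*Step 2: the endpoints.* Let $t\in\{0,T\}$, and take a curve through $(x,v)\in\operatorname{dom}h(t)$. In (5.5) put $\theta(\tau)=(1-n|\tau-t|)^+$ and let $n\to\infty$. The term containing $G$ tends to zero by Lemmas 1(i) and 2(i), and so does the right side. We obtain $(q\{t\},x-y_0(t))\le0$, and (4.3) follows by taking the closure.

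*Step 3: a pointwise inequality.* Put $b^\varepsilon=\mathcal B^*p_\varepsilon-(b_1)_\varepsilon$, so that $G(\psi_\varepsilon^tv)=\langle b^\varepsilon(t),v\rangle$ for $v\in U$. For $t\in J_\varepsilon$ define

$$e_\varepsilon(t)=\sup\big\{G\big(\psi^t_\varepsilon\,(w-w(t))\big):\ w\in\mathrm{Lip}_s,\ [w]_s\le1\big\}\ge0 .$$

By Lemma 2 this is a supremum of continuous functions of $t$, so it is measurable. We claim that

$$\int_{J_\varepsilon}e_\varepsilon\,dt\to0.\tag{5.6}$$

Fix $\sigma\in[0,\varepsilon[$. Let $t_j$ run through $(\sigma+\varepsilon\mathbb Z)\cap J_\varepsilon$, and put $\theta_j=\varepsilon\psi_\varepsilon^{t_j}$. Then $\sum\theta_j\le1$, and at most two of the $\theta_j$ are nonzero at any point. Given $w_j$ with $[w_j]_s\le1$, put

$$\bar w=\sum_j\theta_j\,(w_j-w_j(t_j)).$$

Clearly $\|\bar w\|_\infty\le\varepsilon^s$. If $\tau'\in\operatorname{supp}\theta_j$, the increment of the $j$th term between $\tau'$ and any $\tau$ has norm at most

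$$|\tau-\tau'|^s+\min(1,|\tau-\tau'|/\varepsilon)\,\varepsilon^s\le2|\tau-\tau'|^s .$$

At most four terms contribute to an increment of $\bar w$, so $[\bar w]_s\le8$. Taking suprema over the $w_j$ independently, we obtain

$$\varepsilon\sum_je_\varepsilon(t_j)\le o_\varepsilon:=\sup\{G(w):\ [w]_s\le8,\ \|w\|_\infty\le\varepsilon^s\}.$$

By $\mathrm{Lip}_s$-admissibility, $\Phi w$ is bounded on these sets, uniformly for $\varepsilon\le1$. So Lemma 2(i) gives $o_\varepsilon\to0$. Integration over $\sigma$ gives $\int_{J_\varepsilon}e_\varepsilon\le o_\varepsilon$, which proves (5.6).

Now let $t\in J_\varepsilon$ with $h_0(t)$ finite, and let $(x,v)\in\operatorname{dom}h(t)$. Apply (5.5) to a curve through this point with $\theta=\varepsilon\psi_\varepsilon^t$, and divide by $\varepsilon$. Using (4.1) and rearranging, we get

$$(\mu_\varepsilon(t),x-y_0(t))+\langle b^\varepsilon(t),v-u_0(t)\rangle\le h(t,x,v)-h_0(t)+\zeta_\varepsilon(t),\tag{5.7}$$

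where

$$\begin{aligned}\zeta_\varepsilon(t)={}&h_0(t)-(h_0)_\varepsilon(t)+\omega(\varepsilon)\big(1+|\mu|_\varepsilon(t)\big)+\kappa e_\varepsilon(t)\\&+\Big\{\int\psi^t_\varepsilon\,(d\mu,y_0)-(\mu_\varepsilon(t),y_0(t))\Big\}+\Big\{G(\psi_\varepsilon^tu_0)-\langle b^\varepsilon(t),u_0(t)\rangle\Big\}.\end{aligned}$$

The function $\zeta_\varepsilon$ does not depend on $(x,v)$, and (5.7) holds trivially off $\operatorname{dom}h(t)$.

*Step 4: the error tends to zero in $L^1$.* The integral over $J_\varepsilon$ of the first line of $\zeta_\varepsilon$ tends to zero, by (5.6) and because $h_0$ is integrable and $\mu$ is finite. By (2.5), the integrals of the two terms in the first brace have the same limit. By Lemma 2(iii), and since $b_1\in L^{r'}(U^*)$, the integrals of the two terms in the second brace both tend to $G(u_0)$. Hence $\int_{J_\varepsilon}\zeta_\varepsilon\,dt\to0$.

We have not estimated the absolute values of the braces. However, the choice $(x,v)=(y_0(t),u_0(t))$ in (5.7) shows that $\zeta_\varepsilon\ge0$ a.e. Therefore $\|\zeta_\varepsilon\|_{L^1(J_\varepsilon)}\to0$.

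Adding the subgradient inequality (5.4) to (5.7) gives (4.4) with

$$\delta_\varepsilon=\zeta_\varepsilon+|q_1-(q_1)_\varepsilon|,\qquad\eta_\varepsilon=\|b_1-(b_1)_\varepsilon\| .$$

This proves necessity.

**Proof of (a).** Choose $\varepsilon_n\to0$ such that $\delta_{\varepsilon_n},\eta_{\varepsilon_n}\to0$ a.e., and pass to the limit in (4.4).

**Proof of (b).** Fix $t_0\in[0,T]$ and apply 5° to $h(t_0,\cdot,\cdot)$. We find $\bar v$, $\sigma>0$ and $K$ such that every $v$ with $\|v-\bar v\|\le2\sigma$ admits $x$ with $|x|\le K$ and $h(t_0,x,v)\le K$.

Let $t$ be so close to $t_0$ that $\kappa|t-t_0|^s\le\sigma$ and $\omega(|t-t_0|)\le1$. Following the curve (4.1) from $t_0$ to $t$, we reach $(x',v')$ with

$$|x'|\le K+1,\qquad\|v'-v\|\le\sigma,\qquad h(t,x',v')\le K+1 .$$

Insert $(x',v')$ in (4.4) and take the supremum over $v$. For a.e. such $t$ in $J_\varepsilon$,

$$\sigma\|\mathcal B^*p_\varepsilon\|\le\langle\mathcal B^*p_\varepsilon,u_0-\bar v\rangle+C\big(|q|_\varepsilon+\delta_\varepsilon+\eta_\varepsilon\big)+\tilde\alpha,$$

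where $C$ and $\tilde\alpha\in L^1(0,T)$ do not depend on $\varepsilon$.

Multiply by a Lipschitz function $\theta\ge0$ supported in this neighbourhood of $t_0$, and integrate over $J_\varepsilon$. By Lemma 2(iii), the first term on the right tends to the finite number $[p,\theta(u_0-\bar v)]$. A finite partition of unity then shows that $\|\mathcal B^*p_\varepsilon\|_{L^1(J_\varepsilon)}$ stays bounded as $\varepsilon\to0$.

Lemma 2(iii) now gives $|[p,u]|\le C\|u\|_\infty$ on $\mathrm{Lip}_1$. Hence $\mathcal B^*p=b\in\mathcal M(U^*)$, and $\mathcal B^*p_\varepsilon=b_\varepsilon\to b_a$ a.e. Part (a) finishes the argument.

**Proof of (c).** Take $v=u_0(t)$ and $x=y_0(t)+k$ with $|k|\le\rho$ in (4.4). This gives $\rho|q_\varepsilon|\le\alpha-L_0+(1+\rho)\delta_\varepsilon$. By (2.5), $q$ is absolutely continuous on $]0,T[$. By (5.1), $X(t)$ contains the ball of radius $\rho$ about $y_0(t)$ for $t=0,T$. So (4.3) excludes atoms at these points. ∎

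## 6. PROOF OF THEOREM 2

We need the following lemma. For $m=\infty$ it comes from [13], and we include the short proof.

**LEMMA 5.** (i) *The system is $L^\infty$-admissible if $|\Phi u(T)|\le C\|u\|_\infty$ for all $u\in\mathrm{Lip}_1$.*

(ii) *If the system is $L^m$-admissible and $\beta\in L^m(0,T)$, then $\|\Phi(1_Nv)\|_\infty\to0$ as $|N|\to0$, uniformly over measurable $v$ with $\|v(t)\|\le\beta(t)$.*

*Proof.* For $m<\infty$, (ii) follows from the boundedness of $\Phi$. For the rest, assume the estimate in (i), which holds in particular for $L^\infty$-admissible systems. For $\varphi\in D(A^*)$ and $u\in L^1(U)$,

$$(\Pi^*\varphi,Wu(t))=\int_0^t\langle\mathcal B^*S^*(t-\tau)\varphi,u(\tau)\rangle d\tau.\tag{6.1}$$

Taking $t=T$ and the supremum over Lipschitz $u$ with $\|u\|_\infty\le1$, we see that $\varphi\mapsto\mathcal B^*S^*(\cdot)\varphi$ extends to a bounded operator $E^*\to L^1(U^*)$. Since $E^*$ is reflexive, the image of its unit ball is weakly compact. It is therefore uniformly integrable [6, Theorem IV.2.4].

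For $u\in L^\infty(U)$, (6.1) now shows that $Wu(t)\in D(\Pi^{**})=D(A)$. It also shows that $\sup_t|\Phi(1_Nu)(t)|\to0$ as $|N|\to0$, uniformly for $\|u\|_\infty\le1$. This proves (ii) for $m=\infty$.

Finally, approximate $u$ boundedly and a.e. by Lipschitz controls $u_n$. Egorov's theorem gives $\Phi u_n\to\Phi u$ uniformly, so $\Phi u\in C(E)$. ∎

**Necessity in (i).** We first verify (Q). We may assume $\alpha\ge L_0$. For each measurable $k$ with $|k|\le\rho$, fact 6° provides a measurable $v[k]$ with

$$\|v[k]\|\le\beta,\qquad L(t,y_0+k,u_0+v[k])\le\alpha\quad\text{a.e.}$$

Let $\theta(t)=e^{\lambda(t-T)}$. For $\|v\|\le\beta$ we have

$$\theta(t)^{-1}\Phi(\theta v)(t)=\Phi\big(e^{-\lambda(t-\cdot)}1_{[0,t]}v\big)(t).$$

Split the control on the right at time $t-\sigma$. By Lemma 5(ii), the later part contributes at most $\rho/4$ if $\sigma$ is small, whatever $\lambda\ge0$. The earlier part contributes at most $Ce^{-\lambda\sigma}\|\beta\|_m$. We can thus fix $\lambda>0$ so that $|\Phi(\theta v)|\le\rho\theta/2$ on $[0,T]$ whenever $\|v\|\le\beta$.

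Given $z$ with $\|z\|_\infty\le\rho e^{-\lambda T}/2$, define

$$k_1=2z/\theta,\qquad k_{n+1}=2\Phi(\theta v[k_n])/\theta,\qquad d=\theta\sum_{n\ge1}2^{-n}v[k_n].$$

Then $|k_n|\le\rho$ for all $n$, and $d\in L^m(U)\subset\mathcal U$. Moreover

$$(\Phi d+z,\ d)=\theta\sum_{n\ge1}2^{-n}(k_n,v[k_n]).$$

For a.e. $t$, the set $\{(k,v):L(t,y_0(t)+k,u_0(t)+v)\le\alpha(t)\}$ is closed and convex. It contains the origin and every $(k_n(t),v[k_n](t))$. Since $0<\theta\le1$, we conclude that $I(y_0+\Phi d+z,u_0+d)<\infty$. Thus (Q) holds.

Take $Q$ and $p_T$ from Lemma 3. In (5.3) put $d=1_Nv[k]$ and $z=1_Nk-\Phi d$, where $|k|\le\rho$. We get

$$Q(1_Nk)\le\int_N(\alpha-L_0)\,dt+C\|\Phi(1_Nv[k])\|_\infty .$$

By Lemmas 5(ii) and 4(i), $Q=q\in L^1(E^*)$.

The functional $[p,\cdot]$ is bounded on $L^m(U)$, and it is represented by some $b\in L^{m'}(U^*)$. For $m=\infty$ this again follows from Lemmas 5(ii) and 4(i). Thus $\mathcal B^*p=b$. For bounded measurable $k,d$, inequality (5.3) with $z=k-\Phi d$ becomes

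$$I(y_0+k,u_0+d)-I(y_0,u_0)\ge\int_0^T\big((q,k)+\langle b,d\rangle\big)dt .$$

Lemma 4(ii) gives (4.6).

**Sufficiency in (i).** Let $(y,u)$ be a process of finite cost, and put $d=u-u_0$ and $b=\mathcal B^*p$. Choose Lipschitz functions $0\le\theta_n\le1$ with compact support in $]0,T[$, with $\|\theta_n'\|_1\le2$, and with $\theta_n\to1$ on $]0,T[$. Since $b\in L^{r'}_{\rm loc}$, Lemma 2(iii) and (4.6) give

$$[p,\theta_nd]=\int_0^T\theta_n\langle b,d\rangle dt\le\int_0^T\theta_n\big(L(t,y,u)-L_0-(q,y-y_0)\big)dt .$$

By Lemmas 1(i) and 2(i), the left side tends to $[p,d]$. We obtain (5.2), and optimality follows from (4.2).

**Proof of (ii).** Fix $\varphi\in E^*$. Let $L$ be the indicator of $E\times\{0\}$. Let $\ell(x_1,x_2)=-(\varphi,x_2)$ if $x_1=0$, and $+\infty$ otherwise. There is exactly one process of finite cost, and (A), (B), (C$_\infty$) hold.

Conditions (4.2) and (4.6) force $p_T=\varphi$ and $q=0$. Since $\mathcal B^*p\in L^1(U^*)$, we have $|(\varphi,\Phi u(T))|\le C_\varphi\|u\|_\infty$ on $\mathrm{Lip}_1$. The uniform boundedness principle and Lemma 5(i) finish the proof. ∎

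## 7. PROOF OF THEOREM 3

In all three examples $f=0$, and $\ell(x_1,x_2)=-(\varphi,x_2)$ if $x_1=0$ and $+\infty$ otherwise, for some $\varphi\in E^*$. The zero process will have finite cost, so condition (B) holds, also in the form of [1]. Condition (4.2) means that $p_T=\varphi$.

**(i)** Take the system (3.2) and $\varphi=0$. The curve

$$w(t)=\big(n2^{-ns}e^{i\pi2^nt}\big)_{n\ge1}$$

has constant norm $c>0$ and belongs to $\mathrm{Lip}_{s'}$ for every $s'<s$. Let $g(t,x,v)=\langle w(t),v\rangle$, and let $h(t,\cdot,\cdot)$ be the indicator of $E\times\{\lambda w(t):-1\le\lambda\le1\}$. Conditions (A) and (S) hold. The curves $\tilde v=\lambda w$ give (H$_{s'}$).

A process of finite cost has $y(0)=0$ and $u=\lambda(\cdot)w$. By (3.3),

$$M_n(y(t))=e^{i\pi2^nt}\int_0^t\lambda(\tau)\,d\tau\quad\text{for every }n .$$

The left side tends to zero as $n\to\infty$, so $\lambda=0$ a.e. Hence the zero process is optimal.

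Suppose it had multipliers. Taking $v=0$ and $|x|\to\infty$ in (4.4) gives $|q_\varepsilon|\le\delta_\varepsilon$. With (2.5) and (4.3) this yields $q=0$, and so $p=0$. The choice $x=0$, $v=-w(t)$ then gives $c^2\le\delta_\varepsilon+c\,\eta_\varepsilon$ a.e. on $J_\varepsilon$. This is impossible as $\varepsilon\to0$.

**(ii)** Take (3.2) with $s=1$, and let $(\varphi,x)=\sum_nn^{-1}\operatorname{Re}M_n(x)$. Let $L$ be the indicator of $\{(x,v):v=Mx\}$. Condition (A) of [1] holds, with $\Sigma(t,x)=Mx$ in its part (c). Along a process with $I<\infty$, (3.3) becomes

$$\frac d{dt}M_n(y)=(i\pi+n^{-1})2^nM_n(y).$$

So the zero process is the only one of finite cost, and it is optimal.

If it had multipliers, the sufficiency argument of Section 5, which does not use (S), would give (5.2). That is, $(\varphi,y(T))\le(p(0),y(0))$ for all processes with $u=My$. Take the process whose only nonzero component is the $n$th, with

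$$y_n(0,x)=\zeta e^{-i\pi x},\qquad u_n(t)=\zeta\exp\big((i\pi+n^{-1})2^nt\big),\qquad\zeta=e^{-i\pi2^nT}.$$

Its control is Lipschitz, and $u=My$ by (3.3). We get $n^{-1}\exp(2^nT/n)\le|p(0)|$ for all $n$, a contradiction.

**(iii)** Let $T=2\pi$. The Riesz product

$$\nu=\prod_{j\ge1}(1+\cos4^jt)=1+\sum_{k\ge1}\gamma_k\cos kt$$

is a nonzero, nonnegative, singular measure without atoms [21, Chapter V, §7]. The coefficients $\gamma_k\ge0$ created by the $j$th factor have sum $2^{j-1}$ and indices $k\ge4^j/2$. Hence $\varphi=(\sqrt{\gamma_k/k})_k$ belongs to $E=\ell^2(\mathbb C)$, regarded as a real space.

Put $U=\mathbb R$, $Ay=\Pi y=(iky_k)_k$ and $\Lambda v=-iv\varphi$. Since $\varphi\notin D(A)$, this is a boundary control system: the maximal operator is $y+iv\varphi\mapsto Ay$ on $D(A)\oplus\mathbb R\,i\varphi$, and the boundary operator is $y+iv\varphi\mapsto v$.

Let $L(x,v)=-v$ for $0\le v\le1$, and $+\infty$ otherwise. The hypotheses of Theorem 1(b) hold. As in (i), the only possible multipliers are $p_T=\varphi$ and $q=0$. For these, $p_k(t)=e^{ikt}\varphi_k$. Since $\mathcal B^*\xi=\operatorname{Re}\sum_kk\varphi_k\xi_k$, we find

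$$\mathcal B^*p_\varepsilon=\nu_\varepsilon-1\ge-1 .$$

The process with $y(0)=0$ and $u\equiv1$ therefore satisfies (4.2)–(4.4) with $\delta_\varepsilon=\eta_\varepsilon=0$. It is optimal, and its cost is $-2\pi$ because $y(T)=0$. On $]0,T[$ its adjoint trace is $\nu-dt$, which has singular part $\nu$.

Since $\nu$ is singular, $\mathcal B^*p_\varepsilon\to-1$ a.e., and $(0,-1)\in\partial L(0,0)$. So the zero process satisfies (4.2), (4.3) and (4.5). Its cost is $0$, and it is not optimal. ∎
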